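# On the Worst-Case Gap of the Convex Relaxation of the Discrete MAC Capacity Region

Claude

*Autonomous unpublished manuscript*

***Abstract*—Calvo, Palomar, Fonollosa, and Vidal bound the capacity region of the discrete memoryless multiple-access channel (DMAC) by dropping a rank-one constraint on the input distribution. We determine how much this relaxation can lose for $K$ users. The outer bound is always within a factor $K$ of the capacity region. We show that this factor is attained exactly, with input alphabets of a size independent of $K$: the capacity region is a simplex and the outer bound is the cube containing it. For every $\epsilon>0$, with an input alphabet size depending only on $\epsilon$, the example survives reimposing the rank-one constraint on every group of at most $(1-\epsilon)K$ users. With binary inputs the worst-case factor is still of order $K$.**

**With at most $32K^4$ letters per input, we give an explicit channel whose capacity region is a simplex without feedback and the whole cube with feedback. Hence no outer bound that remains valid under feedback has a better worst case. Finally, for $q$-ary inputs and $M$ outputs, the largest ratio of the fully cooperative capacity to the sum-capacity is of order $K\log\min\{M,q^K\}$. For unrestricted outputs this is $K^2\log q$.**

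***Index Terms*—Multiple-access channel, convex relaxation, cut-set bound, cooperation, feedback.**

## I. Introduction

The capacity region of the DMAC has a single-letter description [2], but evaluating it means optimizing over product distributions. Stationary points of this problem need not be optimal [3], and solving it to high precision is NP-hard [4]. Calvo *et al.* [1] located the whole non-convexity in one rank-one constraint. Removing it gives a convex program and an outer bound $\mathcal R^\circ$, which is the cut-set bound. They obtained conditions for tightness and evaluated the bound on two-user channels. This paper asks what the bound guarantees on an arbitrary channel, and whether natural strengthenings guarantee more.

Earlier negative results mainly concern the fully cooperative capacity $C^{\mathsf{rel}}$, which keeps only the sum-rate constraint of the relaxation. Ray *et al.* [6] exhibit a gap of half a bit for two binary users. Noorzad *et al.* [7] give two-user channels with growing alphabets on which cooperation multiplies the sum-capacity by a constant. Closest to our question, Seshadri *et al.* [5] use nonlocal games to show that $C^{\mathsf{rel}}$ can be arbitrarily loose. A large $C^{\mathsf{rel}}$ does not by itself make $\mathcal R^\circ$ large, because all $2^K-1$ constraints must be loose under one input distribution.

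On the Gaussian MAC the losses are moderate. Cooperation multiplies the sum-capacity by at most $K$. Feedback, whose rates also lie in $\mathcal R^\circ$, multiplies it by at most 2 [8], and in fact by at most about 1.54 [9].

We prove the following for discrete channels.

- The worst-case gain from full cooperation is of order $K\log\min\{M,q^K\}$ (Theorem 1). In particular, a binary-input channel can have sum-capacity $O(1/K)$ and cooperative capacity at least $K/4$ bits.
- The bound $\mathcal R^\circ$ can be loose by exactly $K$ with bounded input alphabets, even when any $(1-\epsilon)K$ inputs are required to be independent (Theorem 2). With binary inputs it can be loose by a constant times $K$ (Theorem 3).
- With input alphabets polynomial in $K$, feedback can multiply the sum-capacity by exactly $K$ (Theorem 4).

Each result matches an upper bound, exactly or up to an absolute constant. To our knowledge, these worst cases had not been determined. The constants are not optimized, and the output alphabets in Theorems 2–4 are exponential in $K$.

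Several ingredients come from earlier work. Channels that behave well only when the inputs satisfy a predicate appear in [4], [5], [7]. Heidari *et al.* [10] let one of three users learn a parity through feedback and use it to keep a second channel in its good state. Theorem 4 applies that idea recursively. The interpolation used for the upper bound in Theorem 1 is the one underlying the arcsine distribution in fingerprinting [11]. Our main new tool is a bound on the information that independent inputs can send through a soft decoder, uniform in the alphabet size.

Section II defines the relaxation. Section III introduces the soft decoder and treats $C^{\mathsf{rel}}$. Section IV treats the whole outer bound, and Section V concludes. Longer proofs are in the appendices.

## II. The Relaxation and Its Elementary Guarantee

Logarithms are natural unless a base is shown, so one bit equals $\log 2$. Let $W(y|x)$ be a DMAC with input $X=(X_1,\dots,X_K)$, where $K\ge2$. For a joint input distribution $P$ and $S\subseteq\{1,\dots,K\}$, put

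$$f_S(P)=I(X_S;Y|X_{S^c})=H(Y|X_{S^c})-H(Y|X).$$

This function is concave in $P$ and nondecreasing in $S$. Define

$$\mathcal R(P)=\Big\{R\ge0:\ \sum_{k\in S}R_k\le f_S(P)\ \text{ for all }S\Big\}.$$

The capacity region $\mathcal C$ is the convex hull of the sets $\mathcal R(P)$ over product distributions, that is, over rank-one tensors $P$. The outer bound $\mathcal R^\circ$ of [1] is their union over all $P$. By the cut-set bound [2], it contains the feedback capacity region $\mathcal C^{\mathsf{fb}}$. We write

$$C^{\mathsf{sum}}=\max_{P\text{ product}}I(X;Y),\qquad C^{\mathsf{rel}}=\max_P I(X;Y),$$

and $\Delta(\eta)=\{R\ge0:\sum_kR_k\le\eta\}$.

The following observation is elementary. The same argument is used for non-signaling assistance in [12].

*Proposition 1:* Every $K$-user DMAC satisfies $\mathcal C\subseteq\mathcal C^{\mathsf{fb}}\subseteq\mathcal R^\circ\subseteq K\mathcal C$. If $C^{\mathsf{sum}}\le\eta$ and $(\eta,\dots,\eta)\in\mathcal R^\circ$, then $\mathcal C=\Delta(\eta)$ and $\mathcal R^\circ=[0,\eta]^K$.

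*Proof:* Let $C_k$ be the largest capacity available to user $k$ when all other inputs are fixed. Then $f_{\{k\}}\le C_k$, so $\mathcal R^\circ\subseteq\prod_k[0,C_k]$. Time-sharing achieves $(C_1,\dots,C_K)/K$, which gives the last inclusion. The additional hypotheses force $C_k=\eta$ for every $k$, and the two equalities follow. ∎

## III. The Relaxed Sum-Capacity

### A. Soft Decoders

Let $\mathbb F$ be the field with $2^m$ elements. Call a linear code in $\mathbb F^n$ *$\delta$-good* if its dimension is at least $n/2$ and its minimum distance is at least $\max\{2,\delta n\}$.

*Lemma 1:* Let $n\ge2$.

(a) A $(1/20)$-good code exists for every $m\ge1$.

(b) If $0<\delta\le1/8$ and $m\ge3/\delta$, there is a $\delta$-good code whose nonzero dual words each have fewer than $4\delta n$ zeros.

*Proof:* See Appendix A. ∎

Fix $\delta\in(0,1)$. Let $\mathcal A$ be a nonempty set of words of length $n$ over any finite alphabet, with pairwise Hamming distances at least $\max\{2,\delta n\}$. Set

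$$t=\delta n/3,\qquad \varphi_a(x)=\big(1-d(x,a)/t\big)_+\quad(a\in\mathcal A),$$

where $d$ is Hamming distance. These functions have disjoint supports.

For $0<\lambda\le1/2$, the *soft decoder* $\mathsf D(\mathcal A,\lambda)$ is the $n$-user channel that outputs $a$ with probability $\lambda\varphi_a(x)^2$ and otherwise outputs an erasure $\bot$. Cooperating users can send $\lambda\log|\mathcal A|$ through it. Independent users can send much less.

*Lemma 2:* There is a constant $\kappa\ge1$, depending only on $\delta$, with the following property. For every product input distribution $\mu$, with $\beta=1-\mu(\mathcal A)$, the soft decoder satisfies

$$I(X;Y)\le\kappa\lambda\beta/n. \tag{1}$$

Moreover, some $a^*\in\mathcal A$ satisfies

$$\sum_{a\ne a^*}\mathbb E_\mu\varphi_a^2\le\kappa\beta/n^2. \tag{2}$$

*Proof:* See Appendix B. ∎

The factor $1/n$ in (1) produces the quadratic gain below. The factor $\beta$ will make the examples of Section IV exact.

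### B. The Largest Gain from Cooperation

Let $\rho(K,q,M)$ be the supremum of $C^{\mathsf{rel}}/C^{\mathsf{sum}}$ over $K$-user DMACs with $C^{\mathsf{sum}}>0$, at most $q$ letters per input, and at most $M$ outputs.

*Theorem 1:* There is an absolute constant $c>0$ such that, for all $K,q,M\ge2$ and $N=\min\{M,q^K\}$,

$$cK\log N\le\rho(K,q,M)\le\pi^2K(2+\log N).$$

*Proof:* The upper bound is proved in Appendix C.

For the lower bound, take $m=\lfloor\log_2q\rfloor$ and the code of Lemma 1(a) with $n=K$. It has at least $2^{mK/2}\ge q^{K/4}$ words. Let $\mathcal A$ consist of $M-1$ of them, or of all of them if there are fewer. By (1), the channel $\mathsf D(\mathcal A,1/2)$ has $C^{\mathsf{sum}}\le\kappa/(2K)$.

If $M\ge3$, then $C^{\mathsf{rel}}\ge\frac12\log|\mathcal A|\ge\frac18\log N$. If $M=2$, the retained codeword and a discarded one form a Z-channel of capacity $\log(5/4)>\frac18\log2$. In both cases $C^{\mathsf{sum}}>0$, because the output depends on the input. ∎

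With $q=2$ and the whole code, the channel has $C^{\mathsf{sum}}=O(1/K)$ and $C^{\mathsf{rel}}\ge K/4$ bits.

## IV. Performance Analysis of the Outer Bound

### A. Analytical Results

A soft decoder does not by itself make $\mathcal R^\circ$ large. If the input is a codeword, a small group $S$ cannot change it while the other inputs are fixed, so $f_S=0$.

We therefore divide the users into $r$ blocks and feed the $r$ block sums to a soft decoder. This serves groups of size about $r$. A second soft decoder lets the users select the scale and the partition jointly.

*Proposition 2:* Let $n\ge2$, $J=\lfloor\log_2n\rfloor$, and $2^{mn/2}\ge2^{14}n^3$. Suppose that $\delta$-good codes $\mathcal A_r\subseteq\mathbb F^r$ are given for $2\le r\le n$. Then there are an $n$-user channel $W^*$ with inputs $X_k=(V_k,U_k)\in\mathbb F^2$ and output $Y^*$, a set $G$ of input vectors, and a distribution $P^*$ on $G$, with the following properties.

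(i) Every product distribution $\mu$ satisfies $I(X;Y^*)\le\kappa'(1-\mu(G))/J$, where $\kappa'\ge1$ depends only on $\delta$.

(ii) Under $P^*$, every $S$ with $|S|\ge2$ satisfies

$$I(U_S;Y^*|V,U_{S^c})\ge\frac{m|S|}{1000J}.$$

(iii) If the codes are those of Lemma 1(b), any set of at most $(1-8\delta)n$ inputs is jointly uniform under $P^*$.

*Proof:* See Appendix D. ∎

The constant in (i) does not depend on $m$, whereas (ii) grows with $m$. A fixed large $m$ thus handles all groups of two or more users. A parity handles single users.

*Theorem 2:* For every $\epsilon\in(0,1)$ there is an integer $q$ such that the following holds for every $K\ge2$. Some $K$-user DMAC with $q$-ary inputs has

$$\mathcal C=\Delta(\eta),\qquad\mathcal R^\circ=[0,\eta]^K,\qquad\eta=\frac{\log2}{\lfloor\log_2K\rfloor}.$$

Furthermore, $\mathcal R^\circ=\mathcal R(P)$ for a distribution $P$ whose marginal on every set of at most $(1-\epsilon)K$ users has rank one.

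*Proof:* Put $\delta=\epsilon/8$ and fix an integer $m\ge\max\{17,\,3/\delta,\,1000\kappa'\}$. Proposition 2 applies with $n=K$ and the codes of Lemma 1(b).

Give user $k$ the input $(B_k,V_k,U_k)$, where $B_k$ is a bit. Thus $q=2^{2m+1}$. The output has two components, conditionally independent given the input.

- $Y_0$ is erased with probability $1-1/J$. Otherwise it is $B_1\oplus\dots\oplus B_K$ if $(V,U)\in G$, and a fair coin if $(V,U)\notin G$.
- $Y_1$ equals $Y^*$ with probability $\omega=(\log2)/\kappa'$, and is erased otherwise.

For independent users, let $\tau=\Pr\{(V,U)\in G\}$. By (i),

$$I(X;Y)\le I(X;Y_0)+I(X;Y_1)\le\eta\tau+\eta(1-\tau)=\eta.$$

Now let $P$ draw $(V,U)$ from $P^*$ and, independently, draw the bits uniformly. The parity gives $f_{\{k\}}(P)\ge\eta$. For $|S|\ge2$, the chain rule and (ii) give

$$f_S(P)\ge\omega\,\frac{m|S|}{1000J}\ge\eta|S|.$$

Hence $(\eta,\dots,\eta)\in\mathcal R(P)$, and Proposition 1 applies. The claim about marginals follows from (iii). ∎

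*Remark 1:* A bank of $K$ separate erasure channels, each of capacity $\eta$, has the same outer bound, and its capacity region is the whole cube. Thus $\mathcal R^\circ$ can fail to distinguish the two extreme cases.

*Remark 2:* Intersecting $\mathcal R^\circ$ with the exact sum-capacity constraint, as in [1, Remark 1], barely changes the worst case. Add to our channel one user with a separate noiseless link of capacity at least $K\eta$. The point $(\eta,\dots,\eta,0)$ survives the intersection, so a factor $K$ remains with $K+1$ users.

*Theorem 3:* There is an absolute constant $c>0$ such that, for every $K\ge2$, some binary-input $K$-user DMAC satisfies

$$\max_{R\in\mathcal R^\circ}\sum_kR_k\ge cK\,C^{\mathsf{sum}}>0.$$

*Proof:* By reducing $c$, we may assume $K\ge128$. Apply Proposition 2 with $m=1$, $\delta=1/20$, and $n=\lfloor K/2\rfloor$. Assign the bits $V_k$ and $U_k$ to $2n$ different users, and ignore a remaining user if there is one. Append to $Y^*$ an output that reveals $\bigoplus_kU_k$ with probability $1/J$ and is otherwise erased. By (i), $C^{\mathsf{sum}}\le(\kappa'+1)/J$.

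Let $P$ be the average of $P^*$ and the uniform distribution. By concavity, every set $S$ of $U$-users has $f_S(P)\ge|S|/(2000J)$. Here we use (ii) when $|S|\ge2$, and the parity under the uniform distribution when $|S|=1$. Since $f_S$ is nondecreasing in $S$, the region $\mathcal R(P)$ contains the point that gives rate $1/(2000J)$ to each of the $n$ $U$-users and zero to the others. ∎

*Remark 3:* Binary inputs cannot give the exact simplex and cube of Theorem 2. Suppose they did, with $(\eta,\dots,\eta)\in\mathcal R(P)$. Condition on a value of $X_3,\dots,X_K$ for which $I(X_1X_2;Y)\ge2\eta$. Since $f_{\{1\}}=C_1$ and $f_{\{2\}}=C_2$, the conditional distribution of either input given the other achieves the positive capacity of a binary-input channel. Such a distribution gives each letter probability at least $1/e$ [13].

If $p$ is the largest entry of the joint distribution of $(X_1,X_2)$, its two neighbors are therefore at least $p/(e-1)$, which forces $p<1/2$. The joint distribution is at most $4p$ times the uniform one, so concavity gives $I(X_1X_2;Y)\le4p\eta<2\eta$, a contradiction.

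### B. Application to Feedback

One might try to improve $\mathcal R^\circ$ by a sharper converse for the MAC with feedback, such as a dependence-balance bound. The next example shows that this cannot improve the worst case over all DMACs.

*Example – The tree channel:* Place the users at the leaves of a full binary tree of depth at most $\lceil\log_2K\rceil$. User $k$ sends one bit $B_k$ and one four-bit register for each ancestor of its leaf. Its alphabet has at most $32K^4$ letters.

For an internal node $v$, let $Z_v$ be the bitwise XOR of the $v$-registers of the users below its left child. Define $Z'_v$ likewise for its right child. Call the input *valid* if $Z_v=Z'_v$ for every $v$. The output has two conditionally independent components.

- $Y_0$ is $\bigoplus_kB_k$ on valid inputs and a fair coin otherwise.
- $Y_1$ is $Z=(Z_v)_v$ with probability $1/4$ on valid inputs. In all other cases it is erased.

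*Theorem 4:* For every $K\ge2$, the tree channel has

$$\mathcal C=\Delta(\log2),\qquad\mathcal C^{\mathsf{fb}}=\mathcal R^\circ=[0,\log2]^K.$$

*Proof:* See Appendix E. ∎

Without feedback the users share one bit per channel use, and with feedback each has one bit. For two users, 32 letters per input suffice to double the sum-capacity.

*Corollary 1:* The largest factor by which feedback can increase the sum-capacity of a $K$-user DMAC is exactly $K$. Every outer bound on $\mathcal C$ that also contains $\mathcal C^{\mathsf{fb}}$ is loose by a factor of at least $K$ on some channel.

*Proof:* Combine Proposition 1 and Theorem 4. ∎

## V. Conclusions

In the worst case, the relaxation of [1] gives no more information than the $K$ single-user capacities. This holds with bounded input alphabets and with the rank-one constraint retained on all groups of up to $(1-\epsilon)K$ users. With polynomial input alphabets, it holds for every bound that is valid under feedback. Keeping only the sum-rate constraint can cost a factor of order $K^2\log q$, and no more.

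We have not determined the best constants in Theorems 1 and 3. We also do not know whether feedback can give a gain linear in $K$ with bounded input alphabets.

## Appendix A: Proof of Lemma 1

Both parts are Gilbert–Varshamov arguments.

(a) For $n<20$, use the single parity-check code. For $n\ge20$, there are at most $2^{0.29n}<2^{\lfloor n/2\rfloor}$ binary words of weight at most $n/20$. A random binary parity-check matrix with $\lfloor n/2\rfloor$ rows therefore excludes all the nonzero ones with positive probability. Reading this matrix over $\mathbb F$ preserves dimension and distance.

(b) Take a uniformly random parity-check matrix over $\mathbb F$ with $k=\lceil2\delta n\rceil\le n/2$ rows. Count words up to scalar multiples. The expected number of nonzero codewords of weight at most $\lceil k/2\rceil$ is at most

$$2^{n+1}|\mathbb F|^{\lceil k/2\rceil-1-k}\le2^{n+1}|\mathbb F|^{-\delta n}\le1/8.$$

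The expected number of nontrivial row combinations with at least $2k-1$ zeros is at most $2^{n+1}|\mathbb F|^{-k}\le1/8$. Some matrix has neither. Since $2k-2<4\delta n$, it has the required properties. □

## Appendix B: Proof of Lemma 2

All implicit constants depend only on $\delta$. For $f\ge0$, write $\operatorname{Ent}f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$, so that $I(X;Y)=\sum_y\operatorname{Ent}W(y|\cdot)$. For every $c>0$,

$$\operatorname{Ent}f\le\mathbb E[f\log(f/c)-f+c]\le\mathbb E(f-c)^2/c. \tag{3}$$

The function $u\log u-(1-u)\log(1-u)$ is convex on $[0,1/2]$. Hence $\operatorname{Ent}(1-f)\le\operatorname{Ent}f$ when $0\le f\le1/2$. Also, $\operatorname{Ent}$ is homogeneous, and it is subadditive by the log-sum inequality. Applying these facts to the erasure output gives

$$I(X;Y)\le2\lambda\sum_a\operatorname{Ent}\varphi_a^2. \tag{4}$$

*Reduction to one codeword.* Let $\mathcal B_a$ be the support of $\varphi_a$, and put $g=\max\{1,\lfloor t\rfloor\}\ge\delta n/6$. Points in different supports are at distance greater than $t$. Their distance is also greater than $g$, because the supports are singletons when $t\le1$.

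Partition the coordinates into $L=\lceil6/\delta\rceil$ groups of size at most $g$, allowing empty groups. Let $\mathcal B_a^i$ be the set of words that agree with some point of $\mathcal B_a$ outside group $i$. For fixed $i$, these sets are disjoint. The Loomis–Whitney inequality for product probability measures [14] states that

$$\mu(\mathcal B_a)^{L-1}\le\prod_{i=1}^L\mu(\mathcal B_a^i).$$

The arithmetic–geometric mean inequality now yields

$$\sum_a\mu(\mathcal B_a)^{1-1/L}\le1. \tag{5}$$

Put $w_a=\mathbb E\varphi_a^2\le\mu(\mathcal B_a)$. For any $a^*$, let $\zeta=\sum_{a\ne a^*}w_a$. Since $\varphi_a\le1$, Jensen's inequality and (5) give

$$\sum_{a\ne a^*}\operatorname{Ent}\varphi_a^2\le L\sum_{a\ne a^*}w_a\log w_a^{-1/L}\le L\zeta\log\frac1\zeta\le L\sqrt\zeta.$$

In view of (4), both claims of the lemma follow if we can choose $a^*$ with

$$\sqrt\zeta=O(\beta/n),\qquad\operatorname{Ent}\varphi_{a^*}^2=O(\beta/n). \tag{6}$$

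Write $\varphi=\varphi_{a^*}$, $d_*=d(X,a^*)$, and $\nu=\mathbb Ed_*$. The variable $d_*$ is a sum of $n$ independent indicators.

*Case 1: $\beta\ge1/(4L)$.* Choose $a^*$ to maximize $\mu(\mathcal B_a)$. Two sets at distance at least $t$ have probabilities whose product is at most $e^{-t^2/n}$. This follows by applying both tails of McDiarmid's inequality [15] to the distance from one of the sets. Thus $w_a\le e^{-t^2/(2n)}$ for $a\ne a^*$, and (5) gives

$$\zeta\le\max_{a\ne a^*}w_a^{1/L}\le e^{-\delta^2n/(18L)}.$$

Next put $\sigma=\sqrt n/t$, $Z=|d_*-\nu|/\sqrt n$, and $b=(1-\nu/t)_++\sigma$. Then

$$|\varphi-b|\le\sigma(1+Z),\qquad\varphi+b\le b(2+Z),\qquad\mathbb EZ^4\le1.$$

Taking $c=b^2$ in (3) gives $\operatorname{Ent}\varphi^2\le\sigma^2\mathbb E(2+Z)^4\le81n/t^2$. Since $\beta$ is bounded below, (6) holds.

*Case 2: $\beta<1/(4L)$.* Choose $a^*$ to maximize $\mu(a)$. By (5), $1-\beta\le\mu(a^*)^{1/L}$. Because $\mu$ is a product distribution,

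$$\nu\le-\log\mu(a^*)\le2L\beta\le1/2.$$

Taking $c=1$ in (3) gives $\operatorname{Ent}\varphi^2\le4\mathbb Ed_*^2/t^2\le8\nu/t^2$. A union bound over sets of $g+1$ coordinates gives

$$\zeta\le\Pr\{d_*\ge g+1\}\le\nu^{g+1}\le\nu^22^{1-g}.$$

Since $g\ge\delta n/6$, (6) holds again. □

## Appendix C: Proof of the Upper Bound in Theorem 1

Write $W_x=W(\cdot|x)$, and let $F(x)=\sqrt{W_x}$, viewed as a Euclidean vector. Fix inputs $x,x'$ at Hamming distance $s$. At each differing coordinate, independently choose $x'_k$ with probability $p$ and $x_k$ otherwise. Let $T$ count the choices of $x'_k$.

This is a product distribution, and divergence dominates squared Hellinger distance. Hence

$$\mathbb E_p\|F(X)-\sqrt{P_Y}\|^2\le I(X;Y)\le C^{\mathsf{sum}}.$$

The score $(T-sp)/(p(1-p))$ has mean zero and variance $s/(p(1-p))$. By the Cauchy–Schwarz inequality,

$$\Big\|\frac{d}{dp}\mathbb E_pF(X)\Big\|=\Big\|\mathbb E_p\Big[\big(F(X)-\sqrt{P_Y}\big)\frac{T-sp}{p(1-p)}\Big]\Big\|\le\sqrt{\frac{sC^{\mathsf{sum}}}{p(1-p)}}.$$

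Integrating over $p\in(0,1)$ gives

$$\|F(x)-F(x')\|^2\le\pi^2KC^{\mathsf{sum}}. \tag{7}$$

There is an average $Q$ of distributions $W_{x'}$ such that $W_x\le NQ$ for every $x$. If $N=q^K$, average over all inputs. Otherwise, average over one maximizer of $W(y|\cdot)$ for each $y$. By convexity of squared Hellinger distance, (7) also bounds $\|F(x)-\sqrt Q\|^2$.

We finish with a standard comparison. The function $h(v)=2v^2\log v-v^2+1$ satisfies $h(1)=h'(1)=0$ and $h''\le4+2\log N$ on $(0,\sqrt N]$. Thus $h(v)\le(2+\log N)(v-1)^2$ there, and

$$D(W_x\|Q)=\sum_yQ(y)\,h\Big(\sqrt{W_x(y)/Q(y)}\Big)\le(2+\log N)\,\pi^2KC^{\mathsf{sum}}.$$

Finally, $C^{\mathsf{rel}}\le\max_xD(W_x\|Q)$. □

## Appendix D: Proof of Proposition 2

*Construction.* For $1\le j\le J$, put $\lambda_j=\frac12\min\{1,2^j/J\}$. Then

$$\lambda_j2^{-j}\le\frac1{2J},\qquad\sum_j\lambda_j^{-1}\le4J. \tag{8}$$

To each $v\in\mathcal A_n$ attach a level $j(v)$ and an ordered partition of the users into $r(v)=2^{j(v)}$ blocks whose sizes differ by at most one. These are chosen below. Let $\sigma_v(U)\in\mathbb F^{r(v)}$ be the vector of block sums.

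The output is $Y^*=(Y',Y'')$. First, $Y'$ is obtained by passing $V$ through $\mathsf D(\mathcal A_n,1/2)$. If $Y'=\bot$, then $Y''=\bot$. If $Y'=v$, then $Y''$ is obtained by passing $\sigma_v(U)$ through $\mathsf D(\mathcal A_{r(v)},\lambda_{j(v)})$.

Let

$$G=\{(v,u):v\in\mathcal A_n,\ \sigma_v(u)\in\mathcal A_{r(v)}\}.$$

Under $P^*$, the vector $V$ is uniform on $\mathcal A_n$, and $U$ is uniform subject to $(V,U)\in G$.

*Proof of (i).* Let the pairs $(V_k,U_k)$ be independent. The two entries of a pair may be dependent. Put $\beta=1-\mu(G)$, so that $\Pr\{V\notin\mathcal A_n\}\le\beta$. Lemma 2 gives $I(X;Y')\le\kappa\beta/(2n)$. It also gives a codeword $v^*$ for which

$$\Pr\{Y'\in\mathcal A_n\setminus\{v^*\}\}\le\frac{\kappa\beta}{n^2},\qquad\Pr\{V\in\mathcal A_n\setminus\{v^*\}\}\le\frac{\kappa\beta}{n^2}. \tag{9}$$

It remains to bound $I(X;Y''|Y')$.

For the term $Y'=v^*$, let $\tilde Y$ be the output of the second stage belonging to $v^*$, run regardless of $Y'$. Then $Y'-X-\tilde Y$ is a Markov chain, and

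$$\Pr\{Y'=v^*\}\,I(X;Y''|Y'=v^*)\le I(X;\tilde Y|Y')\le I(X;\tilde Y).$$

The entries of $\sigma_{v^*}(U)$ are independent. By (9), they fail to form a codeword with probability at most $(1+\kappa)\beta$. Thus (1) and (8) give $I(X;\tilde Y)\le\kappa(1+\kappa)\beta/(2J)$.

For $v\ne v^*$, let $E=\{k:V_k\ne v_k\}$. Fixing $E$ restricts $X$ to a product set on which $\Pr\{Y'=v|X\}$ is constant. The users are therefore independent given $E$ and $Y'=v$. By (1),

$$I(X;Y''|Y'=v)\le H(E|Y'=v)+\kappa\le n+\kappa.$$

By (9), these terms contribute at most $\kappa(1+\kappa)\beta/n$ in total. Since $J\le n$, (i) holds with $\kappa'=2\kappa(1+\kappa)$, for any choice of levels and partitions.

*Proof of (ii).* Fix $S$ with $s=|S|\ge2$, and let $h(v)$ be the number of blocks of $v$ that meet $S$. Given $V=v$ and $U_{S^c}$, the vector $\sigma_v(U)$ is uniform on a coset of the subcode of $\mathcal A_{r(v)}$ supported on those blocks. This subcode has dimension at least $h(v)-r(v)/2$. The vector is revealed with probability $\lambda_{j(v)}/2$, independently of $U$. Hence

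$$I(U_S;Y^*|V,U_{S^c})\ge\frac{m\log2}{2|\mathcal A_n|}\sum_v\xi(v),\qquad\xi(v)=\lambda_{j(v)}\Big(h(v)-\frac{r(v)}2\Big)_+. \tag{10}$$

Independently for each $v$, choose level $j$ with probability $p_j$ proportional to $\lambda_j^{-1}$, and then choose the partition uniformly. By (8), $p_j\lambda_j\ge1/(4J)$.

Consider the level with $r=2^j\le s<2r$. A block of size $b$ misses $S$ with probability at most $(1-b/n)^s\le e^{-br/n}$. The numbers $br/n$ lie in $[1/2,2]$ and average to 1. By convexity, the expected fraction of missed blocks is at most

$$\tfrac23e^{-1/2}+\tfrac13e^{-2}<0.45.$$

At this level, therefore, $\mathbb E[h-r/2]\ge r/20\ge s/40$. It follows that $\mathbb E\xi(v)\ge s/(160J)$.

The variables $\xi(v)$ are independent and lie in $[0,s/2]$. By Hoeffding's inequality, their average is below $s/(320J)$ with probability at most

$$\exp\big(-|\mathcal A_n|/(12800J^2)\big)\le e^{-n},$$

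because $|\mathcal A_n|\ge2^{mn/2}\ge2^{14}n^3$. There are fewer than $2^n$ sets $S$, so one choice works for all of them. For that choice, (10) is at least $ms(\log2)/(640J)\ge ms/(1000J)$.

*Proof of (iii).* A uniform word of a linear code is uniform on every coordinate set that supports no nonzero dual word. For $V$, nonzero dual words have fewer than $4\delta n$ zeros.

Given $V=v$, the vector $U$ is uniform on a linear code. Its dual words are those of $\mathcal A_{r(v)}$, with each entry repeated across a block. Blocks have size at most $2n/r(v)$, so each nonzero dual word has fewer than $8\delta n$ zeros. On any set of at most $(1-8\delta)n$ coordinates, $V$ is therefore uniform, and $U$ is uniform given $V$. □

## Appendix E: Proof of Theorem 4

*Without feedback.* Let $\mu$ be a product distribution, let $G$ be the set of valid inputs, and put $\tau=\mu(G)$. If $\tau=0$, then $I(X;Y)=0$. Otherwise let $\mu_G$ be $\mu$ conditioned on $G$.

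For an internal node $v$, let $X_{v0}$ and $X_{v1}$ denote the inputs below its two children. Under $\mu_G$, each of them determines $Z_v$. Computing all information quantities under $\mu_G$, we get

$$H(Z)\le\sum_vI(X_{v0};X_{v1})=\sum_kH(X_k)-H(X)\le D(\mu_G\|\mu)=\log\frac1\tau.$$

The first equality telescopes along the tree. The second inequality holds because the product of the marginals is the product distribution closest to $\mu_G$ in divergence, as in [1, eq. (40)].

Now expand $I(X;Y_1)$ under $\mu$ as in Appendix B. The unerased outputs contribute

$$\frac\tau4\Big(H_{\mu_G}(Z)+\log\frac1\tau\Big)\le\frac\tau2\log\frac1\tau\le\frac{1-\tau}2.$$

By (3) with $c=3/4$, the erasure contributes at most $(1-\tau)/12$. Also $I(X;Y_0)\le\tau\log2$. Since $7/12<\log2$,

$$I(X;Y)\le\tau\log2+\tfrac7{12}(1-\tau)\le\log2.$$

*With feedback.* Fix $\epsilon\in(0,1)$ and a block length $n$. Each message consists of $T$ batches of $\ell=\lfloor(1-\epsilon)n/4\rfloor$ four-bit packets. Packets with out-of-range indices are zero. For a node $v$, let $s_v(b,i)$ be the XOR of packet $i$ of batch $b$ over the users below $v$.

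Transmission lasts $T+\lceil\log_2K\rceil$ blocks. We maintain the following invariant: at the start of block $b$, all terminals know $s_v(b-1-d,\cdot)$ for every node $v$ of depth $d$.

In block $b$, each user sends its batch $b$ on its bit $B_k$, padded with zeros. The registers are set as follows. Suppose that $i-1$ unerased outputs $Y_1$ have occurred so far in the block. For each internal node $v$ of depth $d$, every user below $v$ places its packet $(b-1-d,i)$ in register $v$. One designated user below the right child also adds the known value $s_v(b-1-d,i)$.

Both $Z_v$ and $Z'_v$ then equal $s_{v0}(b-1-d,i)$, where $v0$ is the left child. Thus the input is always valid, and $Y_0$ delivers the root sums of batch $b$. Each unerased $Y_1$ delivers the left-child sum at every internal node. The right-child sum follows, because the parent sum is known. The invariant therefore persists whenever the block contains at least $\ell$ unerased outputs.

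For fixed $T$, this happens in every block with probability tending to one as $n\to\infty$. The receiver then knows the sums at all leaves, which are the messages. Each user's rate tends to $(1-\epsilon)T/(T+\lceil\log_2K\rceil)$ bits. Letting $T\to\infty$ and $\epsilon\to0$ shows that $(\log2,\dots,\log2)\in\mathcal C^{\mathsf{fb}}$. Proposition 1 completes the proof. □
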